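# Matching the exponential mechanism for convex fine-tuning with logarithmically many non-private solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism privately minimizes a convex loss in $p$ parameters with error $O(p\Delta/\varepsilon)$. It needs only that one datapoint changes loss values by at most $\Delta$, but it requires sampling a general log-concave density. We show that sampling can be avoided. Logarithmically many calls to a non-private convex solver, each preceded and followed by Gaussian noise, give $(\varepsilon,\delta)$-differential privacy and the same error up to logarithmic factors. No smoothness or gradient bound is assumed. Consequently, this accuracy has first-order query complexity $\tilde\Theta(p)$, as it does without privacy. For pure privacy we need $\tilde O((p/\varepsilon)^{2/3})$ solver calls. For losses that are Lipschitz in a general norm, logarithmically many calls suffice under either notion of privacy.

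## I. Introduction

A model that is fine-tuned on sensitive records can reveal them. Differential privacy (DP) limits this risk, and most private training methods achieve it by bounding and perturbing gradients. The exponential mechanism (ExpM) [2] asks for less. It samples parameters from a density that favors small loss, and it is private whenever the loss *values* have small sensitivity $\Delta$. For a convex loss in $p$ parameters, its error is $O(p\Delta/\varepsilon)$ on every convex domain [3].

Sampling is the bottleneck. Normalizing flows have been tried, without a privacy proof [4]. Tran et al. [1] replace the fine-tuning loss by a quadratic approximation, which makes the density a truncated Gaussian. They leave open the effect of this approximation and the cost at scale. A general log-concave density can be sampled with $\tilde O(p^{3.5})$ function evaluations [5]. Recent work gives about $p^{2.5}$ for nearly isotropic densities [6] and improves the rounding step [7]. The sharp private rates for general norms are also obtained by sampling [8], [9].

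A second line of work perturbs the input or output of an ordinary solver [10]–[12], sometimes over several rounds of localization [13], [14]. These analyses rely on Lipschitz bounds for the loss, which the sensitivity of its values does not provide.

We show that an ordinary solver is enough in the full generality of the convex ExpM. Our contributions are as follows.

- **A reduction to non-private optimization (Theorem 1).** Logarithmically many solver calls give $(\varepsilon,\delta)$-DP with error $\tilde O(p\Delta/\varepsilon)$. The main tool is a dimension-free privacy estimate for a Lipschitz map placed between two Gaussian perturbations.
- **Optimal query complexity (Corollary 1).** The method uses $\tilde O(p)$ first-order queries. Both this count and the error are optimal up to logarithmic factors.
- **Pure privacy (Theorem 2).** We reach the same error with $\delta=0$ using $\tilde O((p/\varepsilon)^{2/3})$ calls.
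- **General norms (Theorem 3).** Logarithmically many calls attain the empirical rate of [8] up to one logarithm, as well as a pure-DP counterpart.

To our knowledge, all earlier algorithms with error $\tilde O(p\Delta/\varepsilon)$ under our assumptions and with polynomial running time sample a log-concave density.

Section II fixes the setting. Section III proves the main privacy estimate, and Section IV lists losses that it covers. Sections V and VI give the approximate and pure algorithms. Section VII analyzes accuracy and cost, and Section VIII concludes.

## II. Differential privacy and the convex exponential mechanism

A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in A]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in A]+\delta$$
for all adjacent datasets $D,D'$ and all measurable $A$. The case $\delta=0$ is called pure, or $\varepsilon$-DP. We take $0<\varepsilon\le1$, write $|\cdot|$ for the Euclidean norm, and work in exact real arithmetic.

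Let $\theta^*\in\mathbb R^p$ be the pretrained parameters. The feasible set $K$ is compact and convex. It contains the ball of radius $r$ around $\theta^*$ and lies in the ball of radius $R$ around $\theta^*$. For each $D$, the loss $L(D,\cdot)$ is continuous and convex on $K$, and
$$\max_K L(D,\cdot)-\min_K L(D,\cdot)\le\bar L. \tag{1}$$
For adjacent datasets we assume
$$|L(D,\theta)-L(D',\theta)|\le\Delta\qquad\text{for all }\theta\in K. \tag{2}$$
The set $K$, the point $\theta^*$ and these bounds are public. The *error* of an output $\hat\theta\in K$ is $\mathbb E L(D,\hat\theta)-\min_K L(D,\cdot)$.

The ExpM has density proportional to $\exp(-\varepsilon L(D,\theta)/(2\Delta))$ on $K$. It is $\varepsilon$-DP and has error $O(\alpha)$ [2], [3], where
$$\alpha:=p\Delta/\varepsilon .$$
We assume $\alpha\le\bar L$, since otherwise $\theta^*$ already has error at most $\alpha$. Our algorithms run for
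$$J:=1+\Big\lceil\log_2\frac{R^2\bar L^3}{r^2\alpha^3}\Big\rceil \tag{3}$$
phases. For an average of $n$ bounded losses we can take $\bar L=O(n\Delta)$, so $J=O(\log(nR/r))$. The notation $\tilde O$ hides powers of $J$, of $\log(2p/\varepsilon)$ and, when $\delta>0$, of $\Lambda:=\log(2/\delta)$.

## III. A smoothed utility function for fine-tuning

In place of a Taylor approximation we use the Moreau envelope
$$M_h(D,x)=\min_{\theta\in K}\Big\{L(D,\theta)+\frac{|\theta-x|^2}{2h}\Big\},\qquad x\in\mathbb R^p. \tag{4}$$
It was used for private optimization of Lipschitz losses in [15]. Denote the minimizer by $P_h(D,x)$. This is the result of non-private fine-tuning with a ridge penalty centered at $x$.

The function $M_h$ is convex and continuously differentiable, with
$$\nabla M_h(D,x)=\big(x-P_h(D,x)\big)/h. \tag{5}$$
Both $P_h$ and $\mathrm{id}-P_h$ are 1-Lipschitz [16, Ch. 12]. Taking a minimum preserves (2), so
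$$|M_h(D,x)-M_h(D',x)|\le\Delta\qquad\text{for all }x\in\mathbb R^p. \tag{6}$$

**Definition 1.** A *solver call with tolerance $\zeta$* returns a point $\tilde P_h(D,x)$ within distance $\zeta$ of $P_h(D,x)$. The solver may be any deterministic measurable map with this property.

By strong convexity, it suffices to solve (4) to an objective gap of $\zeta^2/(2h)$.

### A. Sensitivity estimate

The point $P_h$ is too sensitive to release directly. In one dimension, the losses $b|\theta|$ and $b|\theta-bh|$ satisfy (2) with $\Delta=b^2h$, yet their proximal points at $x=0$ are $\sqrt{h\Delta}$ apart. Noise calibrated to this distance leads to error of order $p\Delta/\varepsilon^2$.

The next lemma shows that also perturbing the *center* makes the privacy loss linear in $\Delta$, with no dependence on $p$.

**Lemma 1.** Let $T_0,T_1:\mathbb R^p\to\mathbb R^p$ be bounded and 1-Lipschitz. Suppose $T_1-T_0=\nabla\varphi$ with $|\varphi|\le\eta$. For $s\in[0,1]$, put $T_s=(1-s)T_0+sT_1$ and let $q_s$ be the density of
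$$Y=T_s(Z)+Z',$$
where $Z,Z'$ are independent standard Gaussian vectors. Then $S=(\partial_s\log q_s)(Y)$ satisfies
$$\mathbb E e^{tS}\le\exp(275\,\eta^2t^2)\qquad\text{for }|t|\le\frac1{10\eta}.$$

*Proof.* The density $q_s$ is positive and smooth in $s$. Since the maps are bounded, we may differentiate under expectations. Fix a set $A$ of positive Lebesgue measure, and write
$$\Psi(m)=\mathbb P[m+Z'\in A],\qquad Q=\mathbb P[Y\in A]=\mathbb E\,\Psi(T_s(Z)).$$
Then
$$\mathbb E[S\,\mathbf 1_A(Y)]=\partial_sQ=\mathbb E\big\langle\nabla\Psi(T_s(Z)),\nabla\varphi(Z)\big\rangle. \tag{7}$$
We will bound this by $5\eta Q\log(e/Q)$.

*Step 1: derivatives of $\Psi$.* We derive Gaussian versions of the level-one and level-two inequalities [17]. Fix $m$, let $E=\{m+Z'\in A\}$, and put $b=\log(1/\Psi(m))$. Then
$$\nabla\Psi=\Psi\,\mathbb E[Z'\mid E],\qquad \nabla^2\Psi=\Psi\,\mathbb E[Z'Z'^\top-I\mid E].$$
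By Jensen's inequality, every random variable $X$ satisfies
$$\mathbb E[X\mid E]\le\big(b+\log\mathbb Ee^{uX}\big)/u\qquad(u>0).$$
Applying this to a unit linear form of $Z'$ gives $|\nabla\Psi|\le\Psi\sqrt{2b}$.

Now let $X=Z'^\top BZ'-\operatorname{tr}B$, with $B$ symmetric and $|B|_F=1$. Diagonalizing $B$ gives $\log\mathbb Ee^{uX}\le u^2/(1-2u)$ for $u<1/2$. Optimizing over $u$ yields $|\nabla^2\Psi|_F\le\Psi(2\sqrt b+2b)$.

For $\psi=\sqrt\Psi$ we obtain $|\nabla^2\psi|_F\le\psi(\sqrt b+3b/2)$, and hence
$$|\nabla\psi|^2\le\tfrac12\Psi b,\qquad |\nabla\psi|^2+|\nabla^2\psi|_F^2\le4\Psi(1+b)^2. \tag{8}$$

*Step 2: integration by parts.* Set $v=\psi\circ T_s$ and $W=(\nabla\psi)\circ T_s$. Both are bounded and Lipschitz by (8). Because $T_s$ is 1-Lipschitz, almost everywhere
$$|\nabla v|\le|W|,\qquad |\nabla W|_F\le|\nabla^2\psi|_F\circ T_s.$$
Let $\mathsf DW(z)=\langle z,W(z)\rangle-\operatorname{div}W(z)$. The operator $\mathsf D$ is the adjoint of $\nabla$ under the Gaussian measure. It satisfies [18, Prop. 1.3.1]
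$$\mathbb E(\mathsf DW)^2\le\mathbb E|W|^2+\mathbb E|\nabla W|_F^2 .$$
The functions $u\log(1/u)$ and $u\log^2(e/u)$ are concave on $(0,1]$. Thus (8) and Jensen's inequality give
$$\mathbb E|W|^2\le\tfrac12Q\log(1/Q),\qquad \mathbb E(\mathsf DW)^2\le4Q\log^2(e/Q).$$
The right side of (7) equals
$$2\,\mathbb E\langle vW,\nabla\varphi\rangle=2\,\mathbb E\big[\varphi\,(v\,\mathsf DW-\langle\nabla v,W\rangle)\big].$$
Using $|\varphi|\le\eta$, $\mathbb Ev^2=Q$ and Cauchy–Schwarz, we conclude that
$$\big|\mathbb E[S\,\mathbf 1_A(Y)]\big|\le5\eta\,Q\log(e/Q). \tag{9}$$

*Step 3: tails.* Apply (9) to the sets $\{\pm\partial_s\log q_s>u\}$. This gives $\mathbb P[|S|>u]\le2e^{1-u/(5\eta)}$, so $\mathbb E|S|^k\le2e\,k!\,(5\eta)^k$. Taking $A=\mathbb R^p$ in (7) shows that $\mathbb ES=0$. For $5\eta|t|\le1/2$, therefore,
$$\mathbb Ee^{tS}\le1+2e\sum_{k\ge2}(5\eta|t|)^k\le1+100e\,\eta^2t^2\le e^{275\eta^2t^2}.\qquad\blacksquare$$

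## IV. Sensitivity bounds for fine-tuning models

Let $f(x,\theta)$ be a model trained on $n$ datapoints, with adjacency defined by replacing one of them. The following losses meet our assumptions without a quadratic approximation.

*Linearized classification.* Suppose $|\nabla_\theta f(x,\theta^*)(\theta-\theta^*)|_\infty\le B$ for all inputs $x$ and all $\theta\in K$. Cross entropy is convex and 2-Lipschitz in the sup norm of the logits. The average cross entropy of the linearized model, minus its value at $\theta^*$, therefore has $\Delta=4B/n$ and $\bar L=4B$.

*Worst-group losses.* A maximum of convex losses that satisfy (2) is convex and satisfies (2). Its gradient can change by a constant when one datapoint is replaced.

*Nonlinear models.* Suppose the per-datapoint loss $\ell$ is convex in the model output and bounded for $\theta\in K$. The Gauss–Newton approximation drops the Hessian term $\sum_k(\partial\ell/\partial f^{(k)})\nabla^2_\theta f^{(k)}$. If its norm is at most $\lambda$ on $K$ for every datapoint, then $L+\frac\lambda2|\theta-\theta^*|^2$ is convex and has the same sensitivity as $L$. Our error bounds then hold for the true loss with an extra $\lambda R^2/2$.

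## V. Replacing sampling by optimization

Algorithm 1 repeats the step of Lemma 1 with shrinking $h$. Perturbing the center amounts to a linear perturbation of the objective, so each step has the form used in [11]. The schedule follows the localization of [13]. What is new is a privacy analysis that uses only (2).

---

**Algorithm 1: Noisy proximal localization**

**Inputs:** pretrained parameters $\theta^*$, dataset $D$, set $K$, bounds $r,R,\bar L,\Delta$, and budget $(\varepsilon,\delta)$ with $0<\delta<1$.

**Output:** private parameters $\hat\theta\in K$.

**Procedure:**

1. Set $\eta=\varepsilon/\big(35(\Lambda+\sqrt{J\Lambda})\big)$ and $a=3p\Delta/\eta$.
2. Set $x_0=\theta^*$ and $h_j=2^{1-j}R^2/a$ for $j=1,\dots,J$.
3. For $j=1,\dots,J$, put $\sigma_j^2=h_j\Delta/\eta$, draw independent standard Gaussians $Z_j,Z_j'$, and compute
$$x_j=\tilde P_{h_j}(D,\,x_{j-1}+\sigma_jZ_j)+\sigma_jZ_j'$$
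with tolerance $\sigma_j\delta/(4J)$.
4. With $\tau=\alpha/\bar L$, return $(1-\tau)x_J+\tau\theta^*$ if it lies in $K$. Otherwise return $\theta^*$.

---

**Proposition 1.** Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* Fix adjacent $D,D'$, and first suppose that the solver is exact. For $s\in[0,1]$, let $\mathbb P_s$ be the law of $(x_1,\dots,x_J)$ when each phase uses the map $(1-s)P_{h_j}(D,\cdot)+sP_{h_j}(D',\cdot)$.

Condition on the past before phase $j$. Write $c=x_{j-1}$, $h=h_j$ and $\sigma=\sigma_j$, and define
$$T_0(z)=P_h(D,c+\sigma z)/\sigma,\qquad T_1(z)=P_h(D',c+\sigma z)/\sigma.$$
By (5), $T_1-T_0=\nabla\varphi$, where
$$\varphi(z)=\frac h{\sigma^2}\big[M_h(D,c+\sigma z)-M_h(D',c+\sigma z)\big].$$
By (6), $|\varphi|\le\eta$. So Lemma 1 applies to $x_j/\sigma$.

Let $\Sigma$ be the $s$-derivative of the log-density of $\mathbb P_s$. It is the sum of the $J$ conditional derivatives. Take $t=2\Lambda/\varepsilon$, which satisfies $1\le t\le1/(10\eta)$. Iterated conditioning gives
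$$\mathbb E_se^{t\Sigma}\le\exp(275J\eta^2t^2)\le e^\Lambda .$$
Since $u_+\le e^{tu}/(et)$, it follows that $\mathbb E_s(\Sigma-\varepsilon)_+\le e^{-\Lambda}/e=\delta/(2e)$.

For an event $A$, put $Q(s)=\mathbb P_s[A]$. Lemma 1 bounds $\mathbb E_s|\Sigma|$ uniformly in $s$. By Fubini's theorem, $Q$ is absolutely continuous and
$$Q'(s)=\mathbb E_s[\Sigma\,\mathbf 1_A]\le\varepsilon Q(s)+\delta/(2e).$$
Grönwall's inequality yields $Q(1)\le e^\varepsilon Q(0)+\delta/2$.

Now consider the inexact solver. Given $x_{j-1}$ and $Z_j$, it shifts a Gaussian of scale $\sigma_j$ by at most $\sigma_j\delta/(4J)$. This changes the law of $x_j$ by at most $\delta/(10J)$ in total variation. The exact and inexact runs are therefore within $\delta/10$ on each dataset. The additive term becomes at most $\delta/2+(1+e)\delta/10<\delta$. Step 4 is post-processing. $\blacksquare$

## VI. Extension to pure differential privacy

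By (6), the envelope $M_h$ can serve as the loss of an ExpM. Adding a public quadratic makes the resulting density well conditioned. The fast samplers for such densities in [19], [20] control total variation or a Rényi divergence of finite order, whereas pure DP needs a bound on the density at every point.

We obtain such a bound by adding noise to an approximate sample, an idea of Lin et al. [21]. They use a coupling whose error is bounded almost surely. We need only a conditional exponential moment, which lets us use the randomized Hamiltonian integrator of [22], itself related to [23].

Let $g$ be convex with $g(0)=0$, $\nabla g(0)=0$ and $\frac14$-Lipschitz gradient. Let $\Pi$ be the law with density proportional to $e^{-|x|^2/2-g(x)}$. Fix $0<\nu\le1/400$ and a map $G$ with $|G-\nabla g|\le\omega:=\nu/\sqrt p$. Set
$$N=\lceil(p/\nu)^{2/3}\rceil,\qquad k=\lceil\log_2(p/\nu)\rceil,\qquad b=\pi/(2N).$$
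Split $[0,\pi/2]$ into $N$ cells of length $b$, and start from $\hat X_0=0$. In round $l=1,\dots,k$, independently draw a standard Gaussian $V_l$ and a uniform point $t_i$ in each cell. Define
$$\hat x(t)=\hat X_{l-1}\cos t+V_l\sin t-b\sum_{t_i<t}\sin(t-t_i)\,G(\hat x(t_i)), \tag{10}$$
and put $\hat X_l=\hat x(\pi/2)$. This recursion is explicit and uses $kN$ evaluations of $G$ in total.

Finally, let $\Xi$ be independent noise with density $\rho(x)\propto e^{-\sqrt p|x|}$. It has mean zero and $\mathbb E|\Xi|^2=p+1$.

**Lemma 2.** Let $\hat q$ be the density of $\hat X_k+\Xi$, and let $q$ be the density of $X+\Xi$ with $X\sim\Pi$. Then $|\log(\hat q(y)/q(y))|\le1365\,\nu$ for every $y$.

*Proof.* *Step 1: an exact chain.* Draw $X_0\sim\Pi$ independently. In round $l$, solve
$$x(t)=X_{l-1}\cos t+V_l\sin t-\int_0^t\sin(t-s)\,\nabla g(x(s))\,ds$$
and put $X_l=x(\pi/2)$. This Hamiltonian flow preserves energy and volume, so $X_l\sim\Pi$ for all $l$.

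Let $\mathcal F$ be generated by $X_0,V_1,\dots,V_k$, and put $w_l=|X_{l-1}|+|V_l|$. The integral equation and its derivative give $|x|,|\dot x|\le4w_l/3$. Hence $\gamma(s):=\nabla g(x(s))$ is bounded by $w_l/3$ and is $(w_l/3)$-Lipschitz.

*Step 2: quadrature error.* Define
$$E_l=\sup_{t\le\pi/2}\Big|b\sum_{t_i<t}\sin(t-t_i)\gamma(t_i)-\int_0^t\sin(t-s)\gamma(s)\,ds\Big|.$$
The curve $\tilde\gamma(s)=(\gamma(s)\cos s,\gamma(s)\sin s)\in\mathbb R^{2p}$ is $(2w_l/3)$-Lipschitz. Given $\mathcal F$, the vectors
$$d_i=b\,\tilde\gamma(t_i)-\int_{\text{cell }i}\tilde\gamma$$
are independent and centered, with $|d_i|\le b^2w_l/3$.

Expand $\sin(t-s)$ on the cells completed before time $t$. On the remaining cell, $\sin(t-s)\le b$. This shows
$$E_l\le b^2w_l+\max_m\Big|\sum_{i\le m}d_i\Big|.$$
Pinelis' inequality [24, Thm. 3.5] states that a Hilbert-space martingale with increments bounded by $c_i$ has maximum norm at least $u$ with probability at most $2\exp(-u^2/(2\sum c_i^2))$. Here $\sum c_i^2\le w_l^2N^{-3}$ and $b^2\le2.5N^{-3/2}$. Integrating the tail gives, for $\mu\ge0$,
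$$\log\mathbb E[e^{\mu E_l}\mid\mathcal F]\le8u+u^2/2,\qquad u=\mu w_lN^{-3/2}. \tag{11}$$

*Step 3: propagation.* Let $e_l=|\hat X_l-X_l|$, and let $\bar e=\sup_t|\hat x(t)-x(t)|$ in round $l$. By monotonicity of the sine,
$$b\sum_{t_i<t}\sin(t-t_i)\le1+b\le4/3.$$
Subtracting the two trajectories and using $\cos(\pi/2)=0$, we get
$$\bar e\le e_{l-1}+\tfrac13\bar e+\tfrac43\omega+E_l,\qquad e_l\le\tfrac13\bar e+\tfrac43\omega+E_l.$$
Thus $e_l\le\frac12e_{l-1}+2\omega+\frac32E_l$, and
$$e_k\le2^{-k}w_1+4\omega+\tfrac32\sum_l2^{l-k}E_l.$$
Given $\mathcal F$, the $E_l$ are independent. With $z_l=w_l/\sqrt p$, inequality (11) and the choices of $N$ and $k$ give
$$\log\mathbb E[e^{\sqrt p\,e_k}\mid\mathcal F]\le\nu z_1+4\nu+8\nu\sum_l2^{l-k}(1+z_l^2)\le H. \tag{12}$$
Here $H:=21\nu(1+\bar w^2/p)$, where $\bar w^2$ is a deterministic convex combination of the $w_l^2$.

*Step 4: densities.* Since $0\le g(x)\le|x|^2/8$, the density of $\Pi$ is at most $(5/4)^{p/2}$ times the standard Gaussian density. This gives
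$$\mathbb Ee^{|X_k|^2/4}\le e^p,\qquad \mathbb Ee^{w_l^2/8}\le e^p,$$
and by convexity $\mathbb Ee^{\bar w^2/8}\le e^p$. Integration by parts and $\langle x,\nabla g(x)\rangle\ge0$ give $\mathbb E|X_k|^2\le p$.

Fix $y$. Let $\mathbb E_y$ denote expectation reweighted by the $\mathcal F$-measurable variable $\rho(y-X_k)/q(y)$. Since $\log\rho$ is $\sqrt p$-Lipschitz, (12) and Jensen's inequality imply
$$(\mathbb E_ye^H)^{-1}\le\hat q(y)/q(y)\le\mathbb E_ye^H.$$
The reweighting variable is at most
$$e^{\sqrt p|X_k|}\big/\mathbb Ee^{-\sqrt p|X_k|}\le e^{\sqrt p|X_k|+p}.$$
As $2\sqrt p|x|\le4p+|x|^2/4$, its second moment is at most $e^{7p}$. Cauchy–Schwarz then gives $\mathbb E_ye^{\bar w^2/16}\le e^{4p}$.

Finally, apply Jensen's inequality with exponent $336\nu/p\le1$ to get $\mathbb E_ye^H\le e^{21\nu+1344\nu}$. $\blacksquare$

**Proposition 2.** Given public $c\in\mathbb R^p$, $h>0$ and $0<\varepsilon_0\le1$, there is an $\varepsilon_0$-DP algorithm whose output $x$ satisfies
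$$\mathbb E|x-P_h(D,c)|^2\le80\,hp\Delta/\varepsilon_0.$$
It makes $O\big((p/\varepsilon_0)^{2/3}\log(2p/\varepsilon_0)\big)$ solver calls.

*Proof.* Let $F(z)=M_{4h/5}(D,z)+\frac5{2h}|z-c|^2$. Minimizing jointly over $z$ and the variable $\theta$ in (4) shows that the minimizer of $F$ is
$$m=c+\tfrac15\big(P_h(D,c)-c\big).$$
Put $T=4\Delta/\varepsilon_0$ and $\sigma^2=hT/5$. By (6), a sample with density proportional to $e^{-F/T}$ is $(\varepsilon_0/2)$-DP. Such a sample equals $m+\sigma X$ with $X\sim\Pi$, for
$$g(x)=\frac{F(m+\sigma x)-F(m)}T-\frac{|x|^2}2.$$
By (5),
$$\nabla g(x)=\frac{z-P_{4h/5}(D,z)}{4\sigma}+\frac{m-c}\sigma,\qquad z=m+\sigma x. \tag{13}$$
So $g$ meets the hypotheses of Lemma 2. By post-processing, the ideal output
$$c+5(m+\sigma X+\sigma\Xi-c)=P_h(D,c)+5\sigma(X+\Xi)$$
is $(\varepsilon_0/2)$-DP.

Set $\nu=\varepsilon_0/5500$ and use tolerance $\zeta=\sigma\nu/\sqrt p$. One call gives $\tilde m$ with $|\tilde m-m|\le\zeta/5$. Substituting $\tilde m$ and $\tilde P$ into (13) gives a map $G$ with error at most $\zeta/(2\sigma)\le\omega$. Run (10) and return
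$$x=c+5(\tilde m+\sigma\hat X_k+\sigma\Xi-c).$$
The shift $\tilde m-m$ changes the log-density by at most $\nu/5$. By Lemma 2, the actual and ideal log-densities therefore differ everywhere by at most $1366\nu\le\varepsilon_0/4$.

Applying this comparison on both datasets proves $\varepsilon_0$-DP. It also bounds the mean squared error by
$$e^{1/4}\cdot25\sigma^2(2p+1)\le100p\sigma^2=80hp\Delta/\varepsilon_0.\qquad\blacksquare$$

## VII. Accuracy and cost analysis

The next lemma adapts the localization argument of [13] so that no Lipschitz constant is needed.

**Lemma 3.** Assume (1). Let $a>0$ and $0<\alpha\le\bar L$ be arbitrary, and define $J$ by (3). Take $x_0$ and $h_j$ as in step 2 of Algorithm 1. Suppose that
$$\mathbb E|x_j-P_{h_j}(D,x_{j-1})|^2\le ah_j,\qquad j=1,\dots,J. \tag{14}$$
Then the output of step 4 has error at most $Ja+2\alpha$.

*Proof.* Suppress $D$ and shift $L$ so that $\min_K L=0$. Put $y_j=P_{h_j}(x_{j-1})\in K$. The definition of the proximal point gives
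$$L(y_1)\le\frac{R^2}{2h_1}=\frac a2,\qquad L(y_{j+1})\le L(y_j)+\frac{|y_j-x_j|^2}{2h_{j+1}}.$$
Since $2h_{j+1}=h_j$, condition (14) yields $\mathbb EL(y_J)\le Ja$.

If $|x_J-y_J|\le\tau r$, then $u=\theta^*+\frac{1-\tau}\tau(x_J-y_J)$ lies in $K$. In that case the output is $(1-\tau)y_J+\tau u$, and its loss is at most $L(y_J)+\tau\bar L$.

By Markov's inequality and (3), the other case has probability at most $2^{1-J}R^2/(\tau r)^2\le\tau$. It contributes at most $\tau\bar L=\alpha$. $\blacksquare$

**Theorem 1.** Under (1) and (2), Algorithm 1 is $(\varepsilon,\delta)$-DP, makes exactly $J$ solver calls, and has error at most
$$\Big(105\,J\big(\Lambda+\sqrt{J\Lambda}\big)+2\Big)\frac{p\Delta}\varepsilon .$$

*Proof.* Privacy is Proposition 1. Since $P_{h_j}$ is 1-Lipschitz and the tolerance is at most $\sigma_j/4$, the left side of (14) is at most
$$\sigma_j^2(\sqrt p+\tfrac14)^2+p\sigma_j^2\le3p\sigma_j^2=ah_j.$$
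Apply Lemma 3. $\blacksquare$

**Theorem 2.** Under (1) and (2), there is an $\varepsilon$-DP algorithm with error at most $(80J^2+2)\,p\Delta/\varepsilon$. It makes $\tilde O((p/\varepsilon)^{2/3})$ solver calls on every run.

*Proof.* Take $a=80J\alpha$, and replace step 3 of Algorithm 1 by Proposition 2 with $\varepsilon_0=\varepsilon/J$. Composition gives privacy, and Lemma 3 gives the error. $\blacksquare$

### A. Query complexity

A *first-order query* at $\theta$ returns either a hyperplane separating $\theta$ from $K$, or the value and a subgradient of $L(D,\cdot)$.

**Corollary 1.** Theorems 1 and 2 can be implemented with $\tilde O(p)$ and $\tilde O(p^{5/3}\varepsilon^{-2/3})$ expected first-order queries, respectively, and polynomially many expected arithmetic operations. If $\nabla L$ is $\beta$-Lipschitz and projection onto $K$ is available, Theorem 1 needs only $\tilde O(1+\sqrt{\beta R^2/\alpha})$ gradients and projections.

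*Proof.* Vaidya's deterministic polynomial-time method [25] minimizes a convex function on $K$ to within a fraction $\chi$ of its range using $O(p\log(2pR/(r\chi)))$ queries. For problem (4), it suffices to take
$$1/\chi=\big(2h\bar L+(R+|x-\theta^*|)^2\big)/\zeta^2.$$
In both algorithms, $h\le R^2/\alpha$ and $\log(R/\zeta)=\tilde O(1)$.

Every center $x$ satisfies $\mathbb E|x-\theta^*|=O(R)$. This follows from (14), from $p\sigma^2\le R^2$, and from the bound $\mathbb E\sup_t|\hat x(t)|=O(\sqrt p)$ given by Steps 1–3 of Lemma 2. By concavity of the logarithm, each call costs $\tilde O(p)$ expected queries.

In the smooth case, (4) has condition number at most $1+\beta h$. Accelerated projected gradient descent solves it in $\tilde O(\sqrt{1+\beta h})$ steps [26]. $\blacksquare$

The smooth bound matches, up to logarithms, the cost of accelerated descent for error $\alpha$ without privacy.

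The samplers in [5], [6] use only function values and membership tests. In that model, the randomized solver of [27] costs $\tilde O(p^2)$ queries, and so does Algorithm 1. Indeed, the last paragraph of the proof of Proposition 1 allows a randomized solver that fails with probability $\min(\delta,\tau)/(40J)$ per call. Such failures add less than $\alpha$ to the error.

Standard arguments show that the error and the first-order count are both nearly optimal.

**Proposition 3.** Let $K=[-1,1]^p$. Let $L$ be the average of $n\ge p/\varepsilon$ convex losses that vanish at $0$ and are 1-Lipschitz in the sup norm, so that $\Delta=2/n$.

1. Every $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon/6$ has worst-case error at least $\alpha/(16e)$.
2. Every algorithm whose error is below a small absolute constant needs $\Omega(p)$ first-order queries in the worst case.

*Proof.* Put $k=\lfloor1/\varepsilon\rfloor$. For $s\in\{\pm1\}^p$, let $D_s$ contain $k$ copies of each loss $-s_i\theta_i$, padded with zero losses. The excess loss is $\frac kn\sum_i(1-s_i\theta_i)$.

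Let $b_{s,i}$ be the probability that $s_i\hat\theta_i\le0$ on $D_s$. If $s'$ is obtained by flipping $s_i$, group privacy gives $1-b_{s,i}\le e\,b_{s',i}+\frac12$. Hence $b_{s,i}+b_{s',i}\ge1/(2e)$. Averaging over $s$ gives error at least $kp/(4en)\ge\alpha/(16e)$.

For part 2, use $n$ copies of a single loss. The claim is then the non-private lower bound for randomized minimization of Lipschitz convex functions on the cube [28]. $\blacksquare$

### B. Losses that are Lipschitz in a general norm

Let $\|\cdot\|$ be any norm. Let $\Phi$ be a public continuous function that is 1-strongly convex in this norm and has range at most $\Theta$ on $K$. In place of (2), assume that $L(D,\cdot)-L(D',\cdot)$ is $\Gamma$-Lipschitz in $\|\cdot\|$.

We may assume $\Gamma\sqrt\Theta\le\bar L$. In this subsection, (3) and step 4 use $\alpha=\Gamma\sqrt\Theta$, and $2\bar L$ in place of $\bar L$.

**Theorem 3.** At most $J$ solver calls for a regularized loss $L+\mu\Phi$ give
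$$(\varepsilon,\delta)\text{-DP with error }\ \frac{9J\,\Gamma\sqrt{\Theta p\Lambda}}{\varepsilon},\qquad\text{or }\varepsilon\text{-DP with error }\ \frac{7J^{3/2}\,\Gamma p\sqrt\Theta}{\varepsilon}.$$

*Proof.* Let $y,y'$ be the proximal points of $L+\mu\Phi$ at the same center for adjacent datasets. Adding the two strong convexity inequalities gives
$$|y-y'|^2/h\le\Gamma\|y-y'\|-\mu\|y-y'\|^2\le\Gamma^2/(4\mu).$$
No comparison between the two norms is needed. With tolerance $\frac14\Gamma\sqrt{h/\mu}$, the solver output has Euclidean sensitivity at most $s_h=\Gamma\sqrt{h/\mu}$.

In phase $j$, call the solver at $x_{j-1}$ with $h=h_j$ and add noise to obtain $x_j$.

- For approximate DP, use Gaussian noise of variance $4J\Lambda s_h^2/\varepsilon^2$. The $J$ phases satisfy zero-concentrated DP with parameter $\rho_0=\varepsilon^2/(8\Lambda)$. This implies $(\rho_0+2\sqrt{\rho_0\Lambda},\delta)$-DP [29], and hence $(\varepsilon,\delta)$-DP. Put $\kappa=5pJ\Lambda/\varepsilon^2$.
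- For pure DP, use noise with density proportional to $e^{-\varepsilon|x|/(Js_h)}$. Each phase is $(\varepsilon/J)$-DP. Put $\kappa=3p^2J^2/\varepsilon^2$.

In both cases (14) holds with $a=\kappa\Gamma^2/\mu$. Choose $\mu=\Gamma\sqrt{J\kappa/\Theta}$. If $\mu\Theta>\bar L$, return $\theta^*$, whose error is at most $\mu\Theta$. Otherwise Lemma 3 applies to $L+\mu\Phi$, and the error for $L$ is at most
$$\mu\Theta+Ja+2\Gamma\sqrt\Theta\le4\Gamma\sqrt{J\kappa\Theta}.\qquad\blacksquare$$

For an average of $n$ losses with Lipschitz constant $G$, we have $\Gamma=2G/n$. The first bound is then within $O(J)$ of the empirical rate that [8] obtains by sampling. In the Euclidean norm, the method reduces to the localization of [13], [14].

On $\ell_q$ and Schatten-$q$ unit balls with $1\le q\le2$, one can take $\Theta=O(\log 2p)$ [8]. These include the $\ell_1$ and nuclear-norm constraints used for sparse and low-rank updates. On such domains, the second bound matches the ExpM guarantee up to logarithms, with pure privacy and only $J$ calls.

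## VIII. Conclusions

For convex losses, the accuracy guarantee of the exponential mechanism is available at nearly the cost of non-private optimization. The Moreau envelope smooths the loss without increasing its sensitivity, and two Gaussian perturbations turn one proximal step into a private one. Localization then reaches the minimum of the original loss, with no quadratic approximation and no projection onto a subspace.

Three questions remain. First, for pure privacy under (2) alone, we do not know whether polylogarithmically many solver calls suffice. Second, Theorems 1 and 2 lose two logarithmic factors against the exact ExpM, and we do not know whether these can be removed. Third, our constants are not optimized and we report no experiments, so performance at practical privacy budgets is untested.
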